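# Exact Privacy Noise from Fixed-Length Messages Using Hexagonal Dithering

Claude

*Autonomous unpublished manuscript*

## Abstract

Dithered quantization can make the error in a sum of $N$ client updates exactly Gaussian, with about $\sqrt N$ quantization levels per client. We ask which other privacy noises can be produced exactly from fixed-length messages, and at what cost. For purely differentially private noise with regular tails, we show that finitely many levels suffice if and only if the characteristic function is integrable. For a class of noises containing the Laplace and logistic laws, we determine the optimal number of levels up to a constant factor. Logistic noise needs $\Theta(N^{2/3})$ levels, and every exponent between $1/2$ and $1$ occurs. The $\varepsilon$-private Laplace mechanism needs $\big(\frac{5\pi}{9\sqrt3}+o(1)\big)\,\varepsilon N/\ln N$ levels. Although the inputs are scalars, this constant is that of the hexagonal lattice. The lower bounds hold for arbitrary encoders, decoders and shared randomness.

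## 1. Introduction

In federated learning (FL), clients send updates to a parameter server (PS), which releases their aggregate. The messages should be short, and the aggregate should reveal little about any one client. The second requirement is usually expressed through differential privacy (DP) [2], which we use in its pure form.

**Definition 1.** A mechanism is $\varepsilon$-DP if changing the input of one client changes the probability of every output event by a factor of at most $e^\varepsilon$. A density $f$ on $\mathbb R$ is *$\varepsilon$-private* if $f(z+t)\le e^\varepsilon f(z)$ for all $z$ and all $|t|\le1$.

Adding $\varepsilon$-private noise to a sum of numbers in $[0,1]$ is $\varepsilon$-DP. Examples are Laplace noise, logistic noise, and the optimal staircase noise of [3].

Hasırcıoğlu and Gündüz [1] showed that subtractive dithering with a random step size reproduces the Gaussian noise of a trusted PS exactly. They also observed that the cost grows logarithmically in the number of clients $N$: their curves rise by about half a bit whenever $N$ doubles. In this work, we ask whether this slope belongs to dithering or to the Gaussian. With fixed-length messages, it turns out to depend on the noise. Doubling $N$ costs $2/3$ of a bit for logistic noise and a full bit for Laplace noise. Staircase noise cannot be produced even by two clients.

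Exact noise has been studied mostly for one sender. Layered quantizers [4, 5] realize unimodal laws, and [6] realizes Laplace noise with privacy against the decoder. The closest work is that of Hegazy, Leluc, Li and Dieuleveut [7], who formulate the problem for sums. Their shifted layered quantizer, applied to each client, gives Gaussian noise with $O(\sqrt N)$ levels. Their aggregate mechanism treats other laws as mixtures of sums of uniform errors, with a common seed selecting the component, and its guarantee concerns the expected length. All these quantizers have intervals as cells. We show that no quantizer with a bounded number of interval cells gives Laplace noise for three clients. Work on multiple access channel simulation [8, 9] treats finite alphabets and allows an error in total variation. To our knowledge, neither a fixed-length Laplace scheme for many clients nor a lower bound above order $\sqrt N$ has been published.

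The idea of our method is as follows. Ordinary dithering, followed by noise at the PS, gets the target density right except at high frequencies. To supply what is missing, the clients occasionally agree on a random frequency $\xi$. Each then describes its input $x$ and the phase $\xi x \bmod 2\pi$, both coarsely. This is the quantization of a helix on a cylinder, a two-dimensional problem. Our converse shows that every exact scheme has to solve the same problem.

## 2. Problem Setting

We consider one coordinate of the update. Client $j\in[N]$ holds a clipped and rescaled value $x_j\in[0,1]$, and we write $x_\Sigma=\sum_jx_j$. Each client sends one of $k$ messages, which we call levels. The PS then outputs a real number $Y$. Encoders and decoder are measurable, and may use arbitrary shared and private randomness independent of the inputs.

A scheme *realizes* $f$ if $Z=Y-x_\Sigma$ has density $f$ for every input. Let $k_N(f)$ be the least $k$ for which this is possible, or $\infty$ if there is none. Each client then sends $\lceil\log_2k_N(f)\rceil$ bits. Since the PS can simulate a client with input $0$, $k_N(f)$ is nondecreasing in $N$.

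We write $\hat g(\zeta)=\int g(z)e^{i\zeta z}dz$, and likewise for measures. We put $\varphi=\hat f$ and denote the unit mass at zero by $\delta_0$. The density $f$ is fixed, and the positive constants $c,C$ do not depend on $N$ or $k$.

**Threat Model:** As in [1], the PS is trusted and the clients are honest but curious. Besides the separate dithers of [1], our scheme uses a mode and a frequency common to all clients, which the PS can announce with the model. An outside observer sees exactly the target mechanism. For Laplace and logistic noise, we also obtain almost the same privacy against an adversary who knows all the shared randomness.

## 3. Proposed Method

We use the basic property of subtractive dithering [10].

**Lemma 1.** Let $Q$ be the nearest-point quantizer of a lattice, and let $D$ be uniform on its Voronoi cell. For every $w$, the error $Q(w+D)-D-w$ is uniform on the Voronoi cell.

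The scheme has two modes. In the *plain mode*, client $j$ quantizes $x_j$ with the dithered lattice $\mathbb Z/(k-1)$, which takes $k$ levels. Let $U$ be the law of the sum of the $N$ errors.

In the *correction mode*, client $j$ quantizes $(\varepsilon x_j,\xi x_j)$ with the dithered hexagonal lattice generated by $(0,d)$ and $(\sqrt3d/2,d/2)$. Here $d=2\pi/m$ for an integer $m$. The client sends the lattice point modulo $(0,2\pi)$. The first coordinate of this point is within $2d/\sqrt3$ of $[0,\varepsilon]$, and each column of the lattice has $m$ classes. Hence at most $\varepsilon m^2/(\sqrt3\pi)+4m$ levels are needed. We take the largest $m$ for which this is at most $k$.

The uniform law on a regular hexagon of unit area has covariance $G\mathbf I_2$, where $G=5/(36\sqrt3)$. Our cell has area $\sqrt3d^2/2$, so each error has covariance $v\mathbf I_2$ with
$$v=(2\pi G\varepsilon+o(1))/k\qquad(k\to\infty).\tag{1}$$
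Let $(\varepsilon\Delta,\Theta)$ be the sum of the $N$ errors, and let $H$ be the law of $\Delta$. With $\chi(t)=e^{-t^2/2}$, put
$$\Gamma=e^\varepsilon\,\mathbb E e^{\varepsilon|\Delta|},\qquad \kappa=\mathbb E[\chi(\Delta)\cos\Theta].$$

We measure what the plain mode misses with a weighted modulation-space norm [11]. Let $f$ be continuous and $\varepsilon$-private. For a continuous integrable $g$, define
$$V_g(u,\xi)=\int g(u+t)\chi(t)e^{i\xi t}dt,\qquad \|g\|=\frac1{2\pi}\int\sup_u\frac{|V_g(u,\xi)|}{f(u)}\,d\xi .$$
If $\|g\|<\infty$, Fourier inversion gives
$$g(u+t)\chi(t)=\frac1{2\pi}\int V_g(u,\xi)e^{-i\xi t}d\xi,\qquad\text{and so}\quad |g|\le\|g\|\,f.\tag{2}$$
Since $f(u-t)\le e^{\varepsilon(1+|t|)}f(u)$, we also have $f*H\le\Gamma f$ and $\|g*H\|\le\Gamma\|g\|$.

The design parameters are a number $\eta\in(0,1/2)$ and a continuous density $g$ close to $f$. From them we form
$$p=\frac{\eta}{8\Gamma},\qquad b=\frac{g-p\,g*H}{1-p},\qquad r=(f-g*U)*(\delta_0-pH).$$
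Expanding the last product gives
$$f=(1-p)\,b*U+p\,f*H+r.\tag{3}$$
The frequency is drawn from the density $q(\xi)=\frac1{2\pi\|r\|}\sup_u|V_r(u,\xi)|/f(u)$, in the spirit of random Fourier features [12]. If $r=0$, any density $q$ will do.

> **Algorithm 1.** The PS announces the plain mode with probability $1-p$. Otherwise it announces the correction mode and a frequency $\xi\sim q$.
>
> **Protocol in client $j$:**
> 1. Draw the dither $D_j$ from the seed shared with the PS.
> 2. In the plain mode, send $Q(x_j+D_j)$.
> 3. In the correction mode, send $Q\big((\varepsilon x_j,\xi x_j)+D_j\big)$ modulo $(0,2\pi)$.
>
> **Protocol in the PS:**
> 1. Subtract the dithers and sum. Call the result $A$ in the plain mode, and $(\varepsilon A,\vartheta)$ in the correction mode.
> 2. Draw $B$ privately. In the plain mode, use the density $b$. In the correction mode, use
> $$u\mapsto f(u)+\frac{\operatorname{Re}\big[V_r(u,\xi)e^{i(\vartheta-\xi A)}\big]}{2\pi p\kappa\,q(\xi)}.\tag{4}$$
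> 3. Output $Y=A+B$.

**Theorem 1.** There are $c_0,k_0>0$, depending only on $\varepsilon$, with the following property. Let $N$ be even and $k\ge\max\{k_0,\sqrt N\}$. If
$$|g-f|\le\frac\eta4f\qquad\text{and}\qquad\|f-g*U\|\le\frac{c_0\eta^2e^{-Nv}}{\sqrt{1+Nv}},\tag{5}$$
then Algorithm 1 realizes $f$ with $k$ levels. If $\ln f$ is $\varepsilon$-Lipschitz, then given all the shared randomness, $Y$ is DP with parameter $\varepsilon+2d/\sqrt3+\ln\frac{1+\eta}{1-\eta}$.

*Proof.* We first bound $\Gamma$ and $\kappa$. By (1), $Nv^2\le C$. The first coordinate of each error is symmetric, has variance $v$, and is at most $C\sqrt v$ in absolute value. Hence
$$\Gamma\le2e^\varepsilon\,\mathbb E\cosh(\varepsilon\Delta)\le2e^\varepsilon(1+v/2+Cv^2)^N\le Ce^{Nv/2}.$$
The characteristic function $\Phi$ of one error is real and satisfies $\Phi(w)\ge1-v|w|^2/2$. For a standard normal $X_0$, we have $\chi(t)=\mathbb Ee^{iX_0t}$, and thus $\kappa=\mathbb E[\Phi(X_0/\varepsilon,1)^N]$. As $N$ is even, we may restrict this expectation to $|X_0|\le\varepsilon/\sqrt{1+Nv}$, which gives
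$$\kappa\ge\frac{c}{\sqrt{1+Nv}}\Big(1-\frac v2-\frac1{2N}\Big)^N\ge\frac{c\,e^{-Nv/2}}{\sqrt{1+Nv}}.$$
For small $c_0$, condition (5) therefore implies $\|r\|\le2\|f-g*U\|\le\eta p\kappa$.

Next we check that the PS samples from densities. We have $\int b=1$. Since $g*H\le2\Gamma f$ and $p\le\eta/8$,
$$|b-f|\le\frac{|g-f|+p\,g*H+pf}{1-p}\le\eta f.$$
The second term of (4) is at most $\|r\|f(u)/(p\kappa)\le\eta f(u)$ in absolute value. It integrates to zero because $\int r=0$. So in both modes $B$ has a density between $(1-\eta)f$ and $(1+\eta)f$.

In the plain mode, $Z$ has density $b*U$. In the correction mode, Lemma 1 shows that $(\Delta,\Theta)$ is independent of $\xi$. Moreover, $A=x_\Sigma+\Delta$ and $\vartheta-\xi A\equiv\Theta-\xi\Delta \pmod{2\pi}$. Given $(\xi,\Delta,\Theta)$, the density of $Z$ at $z$ is (4) at $u=z-\Delta$. Averaging over $\xi$ and using (2) with $t=\Delta$, we obtain
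$$f(z-\Delta)+\frac{r(z)\chi(\Delta)\cos\Theta}{p\kappa}.$$
The expectation of this is $(f*H+r/p)(z)$. By (3), the mixture of the two modes has density $f$.

Finally, fix the shared randomness. Changing one input moves $A$ by at most $1+2d/(\sqrt3\varepsilon)$. The privacy claim follows from the bounds on the density of $B$. ∎

## 4. Communication Cost

We first identify the noises that can be realized at all.

**Theorem 2.** For every density $f$ and every $N\ge2$, we have $\int|\varphi|\le2\pi k_N(f)$. Conversely, let $f$ be $\varepsilon$-private, and suppose that outside a bounded interval $f$ is $C^2$ with $|f'|+|f''|\le Cf$. If $\varphi$ is integrable, then $k_N(f)$ is finite for all $N$, and $k_N(f)=o(N)$.

In particular, a density with a jump is not realizable for $N\ge2$. This excludes the staircase law. It also excludes the uniform law, which one client produces by ordinary dithering.

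Let $\mathcal L_\varepsilon$ be the class of densities of $L+W$, where $L$ has the Laplace density $\frac\varepsilon2e^{-\varepsilon|z|}$, and $W$ is independent of $L$ with $\mathbb Ee^{a|W|}<\infty$ for some $a>\varepsilon$. For these densities, $\ln f$ is $\varepsilon$-Lipschitz.

**Theorem 3.** Let $f\in\mathcal L_\varepsilon$ and $s(\xi)=1+\ln(1/|\varphi(\xi)|)\in[1,\infty]$. Then $k_N(f)=\Theta(K_N)$, where
$$K_N=\sup_{\xi>0}\ \min\Big\{\frac N{s(\xi)},\ \xi\sqrt{\frac N{s(\xi)}}\Big\}.$$
The lower bound holds for every density with a finite exponential moment.

**Theorem 4.** For the Laplace density $f(z)=\frac\varepsilon2e^{-\varepsilon|z|}$, as $N\to\infty$,
$$k_N(f)=(4\pi G+o(1))\frac{\varepsilon N}{\ln N},\qquad 4\pi G=\frac{5\pi}{9\sqrt3}\approx1.008.$$

Table 1 lists some consequences. In it, $L_1,L_2,\dots$ are independent copies of $L$, and $0<\nu<2$. The sum $\sum_ll^{-1/\nu}L_l$ has its density in $\mathcal L_\varepsilon$, and $\varphi(\xi)=\prod_l(1+\xi^2\varepsilon^{-2}l^{-2/\nu})^{-1}$. For $\nu=1$ it is logistic.

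**Table 1: Optimal number of levels per client**

| Noise | Order of $s(\xi)$ | Levels | Bits per doubling of $N$ |
|---|---|---|---|
| Gaussian (upper bound from [7]) | $\xi^2$ | $\Theta(N^{1/2})$ | $1/2$ |
| Laplace plus Gaussian | $\xi^2$ | $\Theta(N^{1/2})$ | $1/2$ |
| Logistic | $\xi$ | $\Theta(N^{2/3})$ | $2/3$ |
| $\sum_l l^{-1/\nu}L_l$ | $\xi^\nu$ | $\Theta(N^{2/(2+\nu)})$ | $2/(2+\nu)$ |
| Laplace | $\ln\xi$ | $\sim4\pi G\varepsilon N/\ln N$ | $1$ |
| Staircase, uniform | – | $\infty$ for $N\ge2$ | – |

The proofs rest on two lemmas. For the first, take any scheme with $k$ levels that realizes $f$, and condition on all its randomness. Client $j$ then partitions $[0,1]$ into at most $k$ measurable cells $I$, and we discard those of measure zero. For $\lambda>0$, define
$$\alpha_j(\xi)=\sum_I\Big|\int_Ie^{i\xi x}dx\Big|,\qquad w_j(\xi)=\sum_I\frac1{|I|}\Big|\int_Ie^{i\xi x}dx\Big|^2,$$
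$$\beta_j=\sum_I\Big(\int_Ie^{\lambda x}dx\int_Ie^{-\lambda x}dx\Big)^{1/2}.$$
Put $h(\rho)=1-\cos(\min\{\rho,\pi\})$. The least distortion of a $k$-point quantizer of the helix is
$$\mathcal D_k(\xi)=\inf_{\mathcal P}\int_0^1h\big(\operatorname{dist}((\lambda x,\xi x),\mathcal P)\big)dx,$$
where $\mathcal P$ ranges over sets of $k$ points in the cylinder $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$.

**Lemma 2.** The following hold, with expectations taken over the randomness of the scheme.

- (a) $|\varphi(\xi)|\le\mathbb E\prod_j\alpha_j(\xi)$ and $\mathbb E\prod_j\beta_j\le\mathbb E\cosh(\lambda Z)$.
- (b) $\alpha_j^2\le w_j\le1$ and $\int w_j\le2\pi k$.
- (c) $\alpha_j(\xi)\le\beta_j/(1+\mathcal D_k(\xi))$.

*Proof.* Make the inputs independent and uniform, so that $Z$ still has density $f$. Given the randomness, $Y$ equals a constant $y$ on each box $I_1\times\dots\times I_N$. The integral of $e^{i\xi Z}$ over the box has modulus $\prod_j|\int_{I_j}e^{i\xi x}dx|$. The integral of $\cosh(\lambda Z)$ is the arithmetic mean of $e^{\lambda y}\prod_j\int_{I_j}e^{-\lambda x}dx$ and $e^{-\lambda y}\prod_j\int_{I_j}e^{\lambda x}dx$, which is at least their geometric mean. Summing over the boxes gives (a).

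Part (b) follows from the Cauchy–Schwarz inequality and Plancherel's theorem.

For (c), the terms of $\beta_j$ and $\alpha_j$ are $\min_t\int_I\cosh(\lambda x-t)dx$ and $\max_\theta\int_I\cos(\xi x-\theta)dx$. With optimizers $(t_I,\theta_I)$,
$$\beta_j-\alpha_j=\sum_I\int_I\big[\cosh(\lambda x-t_I)-\cos(\xi x-\theta_I)\big]dx.$$
The function $y\mapsto h(\sqrt y)$ has slope at most $1/2$. So for $|\theta|\le\pi$,
$$\cosh t-\cos\theta\ge t^2/2+h(|\theta|)\ge h\big(\sqrt{t^2+\theta^2}\big).$$
Hence $\beta_j\ge\alpha_j+\mathcal D_k\ge\alpha_j(1+\mathcal D_k)$. ∎

The second lemma serves to verify (5).

**Lemma 3.** Let $f\in\mathcal L_\varepsilon$ and fix $a'\in(\varepsilon,a)$. Every finite signed measure $P$ with compact support satisfies
$$\|f*P\|\le C\sum_\pm\Big(|\hat P(\pm i\varepsilon)|+\int|(\hat P\varphi)(t\pm ia')|\,dt\Big),$$
where $C$ does not depend on $P$.

*Proof.* We have
$$V_{f*P}(u,\xi)=\frac1{\sqrt{2\pi}}\int\hat P(\zeta)\varphi(\zeta)e^{-i\zeta u}e^{-(\xi-\zeta)^2/2}d\zeta,\qquad\varphi(\zeta)=\frac{\varepsilon^2\,\mathbb Ee^{i\zeta W}}{\zeta^2+\varepsilon^2}.$$
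For $u\ge0$, move the contour to $\operatorname{Im}\zeta=-a'$. It crosses only the simple pole at $-i\varepsilon$, so
$$|V_{f*P}(u,\xi)|\le Ce^{-\varepsilon u}\Big(|\hat P(-i\varepsilon)|e^{-\xi^2/2}+\int|(\hat P\varphi)(t-ia')|e^{-(\xi-t)^2/2}dt\Big).$$
For $u<0$, move the contour upward instead. Now use $f(u)\ge ce^{-\varepsilon|u|}$ and integrate over $\xi$. ∎

**Proof of Theorem 2.** By Lemma 2, $|\varphi|\le\mathbb E\alpha_1\alpha_2\le\mathbb E(w_1+w_2)/2$. Integrating gives the first claim.

Suppose that $\varphi$ is integrable, so that we may take $f$ continuous. We show that $\|f\|<\infty$ and that $\omega(t)=\|f-f(\cdot-t)\|$ tends to zero as $t\to0$. A smooth cutoff splits $f$ as $f_1+f_2$. Here $f_1$ has compact support and integrable transform, while $f_2$ is $C^2$ with $|f_2|+|f_2'|+|f_2''|\le Cf$.

Two integrations by parts give $|V_{f_2}(u,\xi)|\le Cf(u)/(1+\xi^2)$. For $|t|\le1$, the same bound holds for $f_2-f_2(\cdot-t)$, and so does the bound $C|t|f(u)$. This proves both assertions for $f_2$.

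Now let $g$ be supported in a fixed compact set, and let $\psi$ be a smooth cutoff equal to one there. The function $t\mapsto\psi(u+t)\chi(t)$ and its second derivative have $L^1$ norm at most $Ce^{-\varepsilon|u|}\le Cf(u)$. Its transform is therefore at most $Cf(u)/(1+\xi^2)$ in modulus, and the convolution theorem gives $\|g\|\le C\int|\hat g|$. Taking $g=f_1$ and $g=f_1-f_1(\cdot-t)$ proves both assertions for $f_1$.

Fix $\mu>0$, and take $N$ even and $k=\lceil\mu N\rceil$. Then $Nv$ is bounded, $U$ tends weakly to $\delta_0$, and $\int e^{2\varepsilon|t|}dU$ is bounded. Since $\omega(t)\le Ce^{\varepsilon|t|}$, we get $\|f-f*U\|\le\int\omega\,dU\to0$. Theorem 1 with $g=f$ thus applies for large even $N$. Monotonicity covers the remaining $N$, and $\mu$ was arbitrary. ∎

**Proof of Theorem 3.** *Lower bound.* Fix $\lambda>0$ with $\mathbb E\cosh(\lambda Z)<\infty$. The values $x$ for which $(\lambda x,\xi x)$ is within distance $\rho\le1$ of a given point lie in an interval of length $2\rho/\lambda$. They occupy measure at most $2\rho/\xi$ in each period of length $2\pi/\xi$. Their total measure is thus at most $2\rho^2/(\pi\lambda)+2\rho/\xi$.

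For $\rho=\min\{\xi/(8k),\sqrt{\lambda/(4k)},1\}$, this is at most $1/(2k)$, so $\mathcal D_k(\xi)\ge h(\rho)/2$. Lemma 2(a) and (c) give
$$|\varphi(\xi)|\le\mathbb E\cosh(\lambda Z)\,\exp\big(-cN\min\{\xi^2/k^2,\,1/k\}\big).$$
Hence $N\min\{\xi^2/k^2,1/k\}\le Cs(\xi)$ for every $\xi>0$, which implies $k\ge cK_N$.

*Upper bound.* Write $K=K_N$, $S=N/K$ and $\tau=N/K^2$. A fixed $\xi$ with $\varphi(\xi)\neq0$ shows that $K\ge c\sqrt N$, so $\tau\le C$. Also $s(\xi)\ge1+\ln(1+\xi^2/\varepsilon^2)$. Splitting the supremum at $\xi=N^{1/4}$ gives $K\le CN/\ln N$, so $S\to\infty$. By the definition of $K$,
$$|\varphi(t)|\le e^{1-\ell(t)},\qquad\ell(t)=\min\{\tau t^2,S\},\qquad t\in\mathbb R .$$

We first extend this bound off the real line. For fixed $t$, consider
$$F(\zeta)=\frac{\mathbb Ee^{i\zeta W}}{\zeta^2+4a^2}\,e^{-\tau(\zeta-t)^2}.$$
It is continuous and bounded by $C$ on the strip $|\operatorname{Im}\zeta|\le a$, and analytic inside. For real $\zeta$, we have $\ell(\zeta)+\tau(\zeta-t)^2\ge\ell(t)/2$, so $|F(\zeta)|\le Ce^{-\ell(t)/2}$. The three-lines theorem gives $|\varphi(t\pm ia')|\le Ce^{-4\gamma\ell(t)}$, where $\gamma=(1-a'/a)/8$. As $|\varphi(t\pm ia')|\le C/(1+t^2)$ too, it is at most $C(1+t^2)^{-3/4}e^{-\gamma\ell(t)}$. Lemma 3 now yields
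$$\|f*P\|\le C\sup_{|\operatorname{Im}\zeta|\le a'}|\hat P(\zeta)|\,e^{-\gamma\min\{y,S\}},\qquad y=\tau(\operatorname{Re}\zeta)^2.\tag{6}$$

Next we construct an approximate inverse of $U$. Let $k=\lceil\Lambda K\rceil$ for a large constant $\Lambda$, on which the other constants will not depend. Put $n=\lfloor\gamma S/5\rfloor$. For large $N$, simulated clients raise the number of clients to a multiple $N'\le2N$ of $2n$. Let $T$ be a sum of $N'/n$ plain-mode errors, and let $\theta(\zeta)=1-\mathbb Ee^{i\zeta T}$. Then $\hat U=(1-\theta)^n$.

The variable $T$ is symmetric and sub-Gaussian, with variance proxy at most $C\tau/(n\Lambda^2)$. In the strip of (6), Taylor's theorem gives $|\theta|\le\frac12|\zeta|^2\,\mathbb E[T^2e^{a'|T|}]$. For large $\Lambda$, therefore,
$$|\theta|\le\frac{C_1(1+y)}{n\Lambda^2},\qquad|1-\theta|\le2,\qquad|\theta|\le3.\tag{7}$$
We use the identity behind Daubechies' filters [13, §6.1]:
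$$(1-\theta)^n\Psi(\theta)+\theta^n\Psi(1-\theta)=1,\qquad\Psi(\theta)=\sum_{l<n}\binom{n-1+l}{l}\theta^l.$$
Define $P$ by $\hat P=\Psi(\theta)$. It is a compactly supported signed measure of mass one. We take $g=f*P$.

The coefficients of $\Psi$ sum to at most $4^n$, and the $l$-th is at most $(2n)^l/l!$. Consequently,
$$|\hat P-1|\le\min\{e^{2n|\theta|}-1,\,12^n\},\qquad|1-\hat P\hat U|\le(8|\theta|)^n\le24^n.$$
For $y\ge S$, both quantities are at most $e^{-n}$ after multiplication by $e^{-\gamma S}$. For $y<S$, (7) gives
$$|\hat P-1|\,e^{-\gamma y}\le\big(e^{2C_1(1+y)/\Lambda^2}-1\big)e^{-\gamma y},$$
which tends to zero uniformly in $y\ge0$ as $\Lambda\to\infty$. It also gives, for large $\Lambda$,
$$|1-\hat P\hat U|\,e^{-\gamma y}\le\Big(\frac{8C_1(1+y)}{n\Lambda^2}\Big)^ne^{-\gamma y}\le e^\gamma\Big(\frac{8C_1}{e\gamma\Lambda^2}\Big)^n\le e^{\gamma-n}.$$

Fix $\eta$, and apply (6) to $P-\delta_0$ and to $\delta_0-P*U$. For large $\Lambda$ and $N$, we obtain $\|g-f\|\le\eta/4$ and $\|f-g*U\|\le Ce^{-\gamma S/5}$. By (2), $g$ is a density satisfying the first condition of (5). Since $N'v\le CS/\Lambda$ and $S\to\infty$, the second condition also holds for large $\Lambda$ and $N$. Theorem 1 completes the proof. ∎

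**Proof of Theorem 4.** *Upper bound.* Let $N$ be even and $k=\lceil\mu N/\ln N\rceil$, with $\mu>4\pi G\varepsilon$. The law $U$ is symmetric and sub-Gaussian, with variance proxy $O(N/k^2)=o(1)$. Thus $|1-\hat U(\zeta)|\le C\min\{1,N|\zeta|^2/k^2\}$ for $|\operatorname{Im}\zeta|\le a'$. Lemma 3 gives
$$\|f-f*U\|\le C\sqrt N/k=N^{-1/2+o(1)}.$$
By (1), $e^{-Nv}=N^{-2\pi G\varepsilon/\mu+o(1)}$, and $2\pi G\varepsilon/\mu<1/2$. Hence (5) holds with $g=f$ for large $N$. Monotonicity covers odd $N$.

*Lower bound.* We use two classical results.

**Lemma 4** (Fejes Tóth [14]). Let $h$ be nondecreasing, $R$ a rectangle, and $\mathcal P$ a set of $n$ points in the plane. The average of $h(\operatorname{dist}(\cdot,\mathcal P))$ over $R$ is at least the average of $h(|\cdot|)$ over a regular hexagon of area $|R|/n$ centered at the origin.

**Lemma 5** (Raikov [15]). Nonempty compact subsets $\mathcal A,\mathcal B$ of a circle of length $\xi_0$ satisfy $|\mathcal A+\mathcal B|\ge\min\{\xi_0,|\mathcal A|+|\mathcal B|\}$.

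Suppose that $k=\lfloor\mu N/\ln N\rfloor$ levels suffice for infinitely many $N$, where $0<\mu<4\pi G\varepsilon$. Choose $\lambda<\varepsilon$ with $\mu<4\pi G\lambda$, and let $J=[\sqrt N,2\sqrt N]$. We show that $\int_J\varphi=o(N^{-1/2})$. This is a contradiction, since $\varphi(\xi)=\varepsilon^2/(\varepsilon^2+\xi^2)$.

The first step is that, uniformly for $\xi\in J$,
$$\mathcal D_k(\xi)\ge(2\pi G\lambda-o(1))/k.\tag{8}$$
Let $x_0=(2\pi/\xi)\lfloor\xi/2\pi\rfloor=1-o(1)$, and divide $[0,x_0)$ into periods of length $2\pi/\xi$. Draw $X$ uniformly from $[0,x_0)$, and then $X'$ uniformly from the same period. The point $(\lambda X',\xi X)$ is uniform on $[0,\lambda x_0)\times(\mathbb R/2\pi\mathbb Z)$. It lies within $2\pi\lambda/\xi$ of $(\lambda X,\xi X)$.

Given $k$ points $\mathcal P$, unroll $M$ turns of the cylinder onto a rectangle. Distances to $\mathcal P$ become planar distances to $k(M+2)$ lifted points. Lemma 4 with $M\to\infty$ gives
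$$\mathbb E\,h\big(\operatorname{dist}((\lambda X',\xi X),\mathcal P)\big)\ge(2\pi G\lambda-o(1))/k,$$
because $h(\rho)\sim\rho^2/2$ at zero. The function $\sqrt h$ is $1$-Lipschitz, and $2\pi\lambda/\xi=o(k^{-1/2})$. Minkowski's inequality therefore lets us replace $X'$ by $X$, which proves (8).

The second step shows that one choice of quantizers serves only a few frequencies. It adapts Halász's level-set method [16], together with a reduction modulo an element of the set, as in [17]. Condition on the randomness, and put
$$w=\frac1N\sum_jw_j,\qquad\mathcal T=\{\xi\in J:1-w(\xi)\le4\ln N/N\}.$$
We claim that the compact set $\mathcal T$ has measure at most $C$.

Choose a client uniformly, then a cell with probability equal to its measure, and then two independent uniform points $X_1,X_2$ of that cell. We have $1-w(\xi)=\frac12\mathbb E|1-e^{i\xi(X_1-X_2)}|^2$, so $\sqrt{1-w}$ is subadditive. Let $l=\lfloor\sqrt{N/(32\ln N)}\rfloor$. Every sum of at most $2l$ elements of $\mathcal T$ then lies in $\{w\ge1/2\}$. By Lemma 2(b), this set has measure at most $4\pi k$.

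If $\mathcal T$ is nonempty, pick $\xi_0\in\mathcal T$. Since $\xi_0\ge|J|$, reduction modulo $\xi_0$ preserves the measure of $\mathcal T$. By Lemma 5, the $l$-fold sumset $\mathcal T_l$ reduces to a set of measure at least $\min\{\xi_0,l|\mathcal T|\}$. The set $\mathcal T_l+\{0,\xi_0,\dots,(l-1)\xi_0\}$ has at least $l$ points in each of these residue classes. Hence
$$l\min\{\sqrt N,\,l|\mathcal T|\}\le4\pi k.$$
As $l\sqrt N/k\to\infty$, we conclude that $|\mathcal T|\le4\pi k/l^2\le C$.

On $J\setminus\mathcal T$, Lemma 2(b) and the AM–GM inequality give $\prod_j\alpha_j\le w^{N/2}\le N^{-2}$. On $\mathcal T$, Lemma 2(c) and (8) give $\prod_j\alpha_j\le N^{-2\pi G\lambda/\mu+o(1)}\prod_j\beta_j$. We integrate over $J$ and apply Lemma 2(a):
$$\int_J\varphi\le N^{-3/2}+C\,\mathbb E\cosh(\lambda Z)\,N^{-2\pi G\lambda/\mu+o(1)}=o(N^{-1/2}).\qquad∎$$

Lemma 2 also shows that two features of Algorithm 1 are necessary. First, the cells cannot all be intervals. If they are, then $\alpha_j\le2k/|\xi|$, so $|\varphi(\xi)|\le(2k/|\xi|)^N$. This excludes Laplace noise for $N\ge3$. At $\xi=N$, it forces $k\ge cN$ for logistic noise.

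Second, the clients need some common randomness. If their seeds are independent and $N\ge4$, then
$$|\varphi|^{1/2}\le\prod_{j\le4}(\mathbb E\alpha_j)^{1/2}\le\frac14\sum_{j\le4}\mathbb Ew_j.$$
The right side is integrable, which again excludes Laplace noise.

## 5. Conclusion

We have shown that the fixed-length cost of exact noise is set by a competition between the tails of the noise and its high-frequency content. The Gaussian slope of half a bit per doubling is one end of a range that reaches a full bit for the Laplace mechanism. This is the price of the exact law and not of privacy: dithering with $O(\sqrt N)$ levels and adding Laplace noise at the PS is already $\varepsilon$-DP, but has a different error law. Our results are asymptotic in $N$, and the lower bounds concern a single coordinate. A correction for vector inputs would need only one phase $\langle\xi,x\rangle$, which suggests that joint quantization can share the extra cost among coordinates. We leave this question open.
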